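# A Helly theorem without convexity and a limiting subdifferential for set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study set optimization on $\mathbb R^n$ under the lower set less relation of a solid cone, for maps with closed proper epigraphical values. For locally Lipschitz maps we prove a Helly theorem that needs no convexity: if, throughout an open set, any $n+1$ elements of a value can be improved together at a given linear rate, then so can the whole value, at the same rate. For $\alpha$-Hölder maps, $p$ elements suffice when $\alpha p>n$, and for $n\ge3$ they do not suffice when $\alpha p<n$. For $n\le 2$, $n+1$ elements suffice for all continuous maps. For locally Lipschitz maps with compact values we then construct a limiting subdifferential that depends only on the point of the domain and obeys Fermat and sum rules. If the image space is finite dimensional, it equals the union of the suitably normalized Bao–Mordukhovich subdifferentials of the $(n+1)$-th Cartesian power of the map.

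**Keywords** Set optimization · Helly theorem · Openness · Limiting subdifferential · Vectorization

**Mathematics Subject Classification** 49J53 · 49J52 · 52A35 · 90C46

## 1 Introduction

In the vector approach to minimizing a set-valued map $F$, one tries to improve a single element of $F(x)$. In the set approach, one move of $x$ has to improve all the elements at once. For this reason Durea and Strugariu [5] introduced derivatives and subdifferentials attached to a point of the domain rather than to a point of the graph. They proved that openness is incompatible with $\ell$-minimality, and they obtained a Fermat rule, in both cases for real-valued or scalarized maps [5, Propositions 2.9 and 5.6]. In [5, Remark 5.3] they proposed to develop a limiting subdifferential in their setting, as a counterpart to the one that Bao and Mordukhovich [1] use in the vector approach. Durea and Florea [4] defined such an object and applied it to ideal solutions. At $\ell$-minima, however, it can be empty (Remark 6.2).

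Behind these issues lies one question: how many elements of $F(x)$ must be considered together in order to decide whether the whole value can be improved? The closest work is that of Eichfelder, Quintana and Rocktäschel [6], who apply the vector approach to the powers $F^p=F\times\dots\times F$. Their reduction is exact for special classes, such as maps with convex graph. In general it is approximate, with $p$ growing as the error decreases. For nonconvex Lipschitz maps, Bouza, Quintana, Tammer and Tuan [2] obtained a Fermat rule from convexified upper estimates for the subdifferential of a supremum; see also [10].

We answer the local form of this question. Say that *$p$ elements suffice* for a class of maps on $\mathbb R^n$ if, for every map in the class and every open set, a common rate of descent for all $p$-tuples is also a rate of descent for the whole values. Under the standing assumptions of Sect. 2, Theorems 3.4 and 5.1 give the following.

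| Maps | $p$ elements suffice | They do not suffice |
|---|---|---|
| Lipschitz, any $n$ | $p\ge n+1$ | $p\le n$ |
| continuous, $n\le2$ | $p\ge n+1$ | $p\le n$ |
| $\alpha$-Hölder, $n\ge3$ | $p>n/\alpha$ | $p<n/\alpha$ |

Thus the Helly number of convex analysis survives for Lipschitz maps, whatever the image space and the shape of the values. For continuous maps it survives exactly when $n\le2$; for $n\ge3$ no finite number replaces it.

The paper is arranged as follows. Section 2 defines the rates of descent and relates them to the lower derivative of [5]. Section 3 proves the Helly theorem. Section 4 deduces that $\ell$-minimality is incompatible with linear openness of a power of the map, and that strict minima of Lipschitz maps are limits of local vector solutions for $F^{n+1}$. Section 5 contains the counterexamples. Section 6 constructs the limiting subdifferential and proves the exact formula linking it to that of [1]. Some remarks close the paper.

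## 2 Notation and auxiliary results

Let $X=\mathbb R^n$, $n\geq 1$, with the Euclidean norm, and let $Y\ne\{0\}$ be a real normed space. Open and closed balls are denoted by $B(x,r)$ and $D(x,r)$. Let $K\subset Y$ be a closed convex pointed solid cone with dual cone $K^+$. We fix $e\in\operatorname{int}K$ and $\kappa>0$ with $\kappa e+D(0,1)\subset K$.

Let $M\subset X$ be nonempty and closed, let $F:X\rightrightarrows Y$, and write
$$E(x)=\operatorname{Epi}F(x)=F(x)+K.$$
*We always assume that $E(x)$ is nonempty, closed and different from $Y$ for $x\in M$.* This holds if $F$ has nonempty compact values. We put $F^p(x)=F(x)^p$, $E^p(x)=E(x)^p$ and $\mathbf e=(e,\dots,e)$, and we give $Y^p$ the maximum norm.

**Definition 2.1** A point $\bar x\in M$ is a *local $\ell$-minimum* for $F$ on $M$ if, for all $z\in M$ near $\bar x$,
$$F(\bar x)\subset F(z)+K\ \Rightarrow\ F(z)\subset F(\bar x)+K.$$
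It is *strict* if the first inclusion fails for all such $z\neq\bar x$. Replacing $K$ by $\operatorname{int}K$ in the implication defines a *local $\ell$-weak minimum*.

A pair $(x,\mathbf y)$ with $x\in M$ and $\mathbf y\in F^p(x)$ is a *local weak vector minimum* for $F^p$ on $M$ if $\mathbf y\notin F^p(z)+\operatorname{int}K^p$ for all $z\in M$ near $x$.

**Definition 2.2** We call $F$ *continuous* on $M$ if $E|_M$ is continuous for the Hausdorff distance. For $\alpha\in(0,1]$, we call $F$ *$\alpha$-Hölder* on $M$ if $E|_M$ is locally $\alpha$-Hölder for that distance. Locally Lipschitz maps are $1$-Hölder.

In the proofs we use the functions of Gerth and Weidner [7],
$$\psi_y(x)=\min\{r\in\mathbb R\mid y+re\in E(x)\},\qquad x\in M,\ y\in Y.$$
They are finite because $e\in\operatorname{int}K$ and $E(x)\ne Y$. One has
$$y+re\in E(x)\Leftrightarrow\psi_y(x)\le r,\qquad y\in F(x)+\operatorname{int}K\Leftrightarrow\psi_y(x)<0.\tag{2.1}$$
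The function $y\mapsto\psi_y(x)$ is $\kappa$-Lipschitz, and $E(x)\subset E(z)+D(0,t)$ implies $\psi_y(z)\le\psi_y(x)+\kappa t$. Hence the functions $\psi_y$ inherit the continuity or the Hölder property of $F$, uniformly in $y$.

**Lemma 2.3** *For $x\in M$ and $y\in Y$ there is $y'\in F(x)$ such that $\psi_{y'}(x)=0$ and*
$$\psi_y(z)-\psi_y(x)\le\psi_{y'}(z),\qquad\forall z\in M.$$
*In particular, $F(x)-re\not\subset E(x)$ for every $r>0$.*

*Proof* Choose $y'\in F(x)$ with $y+\psi_y(x)e\in y'+K$. Then $y+(\psi_y(x)+\psi_{y'}(z))e\in E(z)$, which is the inequality. Taking $z=x$ gives $\psi_{y'}(x)\ge0$, while $y'\in F(x)$ gives $\psi_{y'}(x)\le0$. □

If $\bar x$ is a local $\ell$-minimum or a local $\ell$-weak minimum on $M$, then
$$F(\bar x)-re\not\subset E(z)\quad\text{for all }r>0\text{ and all }z\in M\text{ near }\bar x.\tag{2.2}$$
Indeed, such an inclusion gives $F(\bar x)\subset F(z)+\operatorname{int}K$. Minimality then yields $E(z)\subset E(\bar x)$, contrary to Lemma 2.3.

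**Definition 2.4** For $x\in M$ and $\emptyset\ne A\subset F(x)$, let $\rho(x,A)$ be the supremum of all $c>0$ for which there are points $z\in M\setminus\{x\}$ arbitrarily close to $x$ with
$$A-c\|z-x\|e\subset E(z),$$
where $\sup\emptyset=0$. The *rate of descent of the whole value* and the *rate of descent of $p$ elements* are
$$\rho_\ell(x)=\rho(x,F(x)),\qquad\rho_p(x)=\inf\{\rho(x,A)\mid A\subset F(x),\ 1\le|A|\le p\}.$$

Clearly $\rho_\ell\le\rho_p$. A related slope for the set approach was studied by Ha [8].

**Remark 2.5** In [5, Definition 3.3], $v\in D^-E(x)(u)$ means that for every $\varepsilon>0$ there are $t_k\downarrow0$ and $u_k\to u$ with $E(x)+t_kv\subset E(x+t_ku_k)+t_kB(0,\varepsilon)$. If $M=X$, then
$$\rho_\ell(x)=\sup\{c>0\mid -ce\in D^-E(x)(u)\text{ for some }u\text{ with }\|u\|=1\}.$$
One inequality follows from the compactness of the unit sphere, and the other from $B(0,\varepsilon)\subset K-\kappa\varepsilon e$.

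We say that a finite family of functions $g_i:M\to\mathbb R$ *descends at rate $c>0$ at $x\in M$* if, for every $c'\in(0,c)$, there are points $z\in M\setminus\{x\}$ arbitrarily close to $x$ with
$$g_i(z)\le g_i(x)-c'\|z-x\|\quad\text{for all }i.$$
By Lemma 2.3 and (2.1),
$$\rho_p(x)\ge c\ \Rightarrow\ \text{any }p\text{ of the functions }\psi_y,\ y\in Y,\text{ descend at rate }c\text{ at }x.\tag{2.3}$$

The next lemma is a standard slope argument (compare [3]).

**Lemma 2.6** *Let $D$ be a closed ball. Suppose that a finite family of continuous functions $g_i$ descends at rate $c$ at every point of $M\cap\operatorname{int}D$, and let $x\in M\cap D$.*

(i) *If $r>0$ and $D(x,r)\subset D$, there is $z\in M$ with $\|z-x\|=r$ and $g_i(z)\le g_i(x)-cr$ for all $i$.*

(ii) *There is a $1$-Lipschitz path $\gamma:[0,T]\to M\cap D$ with $\gamma(0)=x$, $\gamma(T)\in\operatorname{bd}D$ and $g_i(\gamma(t))\le g_i(x)-ct$ for all $i$ and $t$.*

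*Proof* (i) For $c'\in(0,c)$, minimize $\max_i(g_i-g_i(x))+c'\|\cdot-x\|$ on $M\cap D(x,r)$. At a point of the open ball this function can be decreased, by using a rate between $c'$ and $c$. So a minimizer lies on the sphere, and the minimum is at most $0$. Let $c'\uparrow c$ and take a cluster point of the minimizers.

(ii) Starting from $x$, apply (i) repeatedly with step $r$ until the distance to $\operatorname{bd}D$ is less than $r$. The resulting polygonal line has length at most $c^{-1}$ times the oscillation of $g_1$ on $M\cap D$. Parametrize it by arc length and let $r\downarrow0$. The Arzelà–Ascoli theorem gives a limit path. It has the stated properties because $M$ is closed and the $g_i$ are continuous. □

**Example 2.7** Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $e=(1,1)$. For $g=(g_1,\dots,g_N):X\to\mathbb R^N$ with $|g_i|<R/2$, put
$$F_g(x)=\{(iR,-iR)+g_i(x)e\mid i=1,\dots,N\}.$$
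Points with different indices are never comparable. Hence, for $r\ge0$,
$$(iR,-iR)+(g_i(x)-r)e\in F_g(z)+K\ \Leftrightarrow\ g_i(z)\le g_i(x)-r.$$
So $\rho_p(x)\ge c$ if and only if every subfamily of at most $p$ functions descends at rate $c$ at $x$. Moreover, every minimizer of $\sum_ig_i$ is an $\ell$-minimum for $F_g$.

## 3 A Helly theorem for rates of descent

We begin with finite families of functions. The first lemma rests on a generic shift of the functions, a device used for smooth programs by Spingarn and Rockafellar [12]. Here a covering estimate takes the place of Sard's theorem.

**Lemma 3.1** *Let $\bar x\in M$, $D=D(\bar x,R)$ and $\alpha p>n$. Let $g_1,\dots,g_N$ be $\alpha$-Hölder on $M\cap D$, with*
$$\max_ig_i(z)>\max_ig_i(\bar x),\qquad\forall z\in M\cap\operatorname{bd}D.$$
*Then there are $x\in M\cap\operatorname{int}D$ and a nonempty set $J$ of at most $p$ indices such that*
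$$\max_{j\in J}\,(g_j(z)-g_j(x))\ge0\quad\text{for all }z\in M\text{ near }x.$$

*Proof* For distinct indices $j_0,\dots,j_p$, consider
$$\Phi=(g_{j_1}-g_{j_0},\dots,g_{j_p}-g_{j_0}):M\cap D\to\mathbb R^p.$$
The set $M\cap D$ is covered by $O(t^{-n})$ sets of diameter $t$. Its image therefore has measure $O(t^{\alpha p-n})$ as $t\downarrow0$, so it is null. It follows that almost every $a\in\mathbb R^N$ satisfies
$$(a_{j_1}-a_{j_0},\dots,a_{j_p}-a_{j_0})\notin\Phi(M\cap D)$$
for all choices of the indices. For such $a$, no $p+1$ of the functions $g_i-a_i$ take the same value at a point of $M\cap D$.

Choose such an $a$ so small that $\max_i(g_i-a_i)$ is still larger on $M\cap\operatorname{bd}D$ than at $\bar x$. This function attains its minimum over $M\cap D$ at some $x\in\operatorname{int}D$. The set $J$ of indices attaining the maximum at $x$ has at most $p$ elements. By continuity, the maximum is attained within $J$ at all nearby points, and the conclusion follows. □

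In dimensions one and two, topology replaces the Hölder condition.

**Lemma 3.2** *Let $n\le2$, $N\ge n+2$, $\bar x\in M$ and $D=D(\bar x,R)$. Let $g_1,\dots,g_N$ be continuous on $M$. Suppose that any $N-1$ of them descend at rate $c>0$ at every point of $M\cap\operatorname{int}D$. Then there is $z\in M\cap D$, $z\ne\bar x$, with $g_i(z)\le g_i(\bar x)$ for all $i$.*

*Proof* Assume the contrary, and normalize so that $g_i(\bar x)=0$. Put
$$A_j=\{z\in M\cap D\mid g_i(z)\le0\text{ for all }i\ne j\}.$$
Then $g_j\ge0$ on $A_j$, and $A_j\cap A_k=\{\bar x\}$ for $j\neq k$.

By a *$j$-path* we mean any path with the properties in Lemma 2.6 (ii) for the family $(g_i)_{i\ne j}$. Let $Z_j\subset\operatorname{bd}D$ be the set of final points of the $j$-paths starting at $\bar x$. These paths lie in $A_j$, so the sets $Z_j$ are nonempty and pairwise disjoint. If $n=1$, this is impossible, because $N\geq3$ and $\operatorname{bd}D$ has two points.

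Let $n=2$. The durations of all $j$-paths are bounded. By the Arzelà–Ascoli theorem and the continuity of the $g_i$, we have:

$(*)$ If $x_\nu\to\bar x$, every cluster point of the final points of $j$-paths starting at $x_\nu$ belongs to $Z_j$.

In particular, each $Z_j$ is compact. Let $I$ be a component of $\operatorname{bd}D\setminus\bigcup_{j\ne1}Z_j$ that meets $Z_1$. It is an open arc with distinct endpoints $u\in Z_a$ and $v\in Z_b$, where $a,b\ne1$ and possibly $a=b$. The corresponding paths from $\bar x$ together form a path $\Gamma\subset A_a\cup A_b$ joining $u$ to $v$. Since $N\ge4$, we can choose $k\notin\{1,a,b\}$.

Let $\gamma:[0,T]\to D$ be a $1$-path from $\bar x$ to a point of $I$. For $t\in(0,T)$, let $\sigma_t$ be a $k$-path starting at $\gamma(t)$. Both $g_a$ and $g_b$ are at most $-ct$ on $\gamma([t,T])$ and on $\sigma_t$. These two pieces therefore form a path in $D\setminus\Gamma$ joining a point of $I$ to the final point of $\sigma_t$.

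Two paths in a disc must meet if their endpoints alternate on the circle. Hence $\sigma_t$ ends in $I$. Letting $t\downarrow0$ and using $(*)$, we get $Z_k\cap\operatorname{cl}I\ne\emptyset$. But $Z_k$ misses $I$, $u$ and $v$, a contradiction. □

**Proposition 3.3** *Let $g_1,\dots,g_N$ be continuous on $M$, let $U$ be relatively open in $M$, and let $c>0$. Assume either that the $g_i$ are locally $\alpha$-Hölder with $\alpha p>n$, or that $n\le2$ and $p\ge n+1$. If every subfamily of at most $p$ functions descends at rate $c$ at every point of $U$, then so does the whole family.*

*Proof* By induction on $N$, we may assume that $N>p$ and that all proper subfamilies descend at rate $c$ on $U$. Suppose that the whole family fails to do so at $\bar x\in U$. Then there are $c'\in(0,c)$ and $D=D(\bar x,R)$ with $M\cap D\subset U$ such that the functions
$$h_i=g_i-g_i(\bar x)+c'\|\cdot-\bar x\|$$
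satisfy $\max_ih_i>0$ on $(M\cap D)\setminus\{\bar x\}$. Every proper subfamily of $(h_i)$ descends at rate $c-c'$ on $U$. This contradicts Lemma 3.1 in the first case and Lemma 3.2 in the second. □

We can now prove the main theorem.

**Theorem 3.4** *Assume one of the following:*

(H1) *$F$ is $\alpha$-Hölder on $M$ and $\alpha p>n$; for instance, $F$ is locally Lipschitz and $p=n+1$;*

(H2) *$F$ is continuous on $M$, $n\le2$ and $p\ge n+1$.*

*Let $U$ be relatively open in $M$ and let $c>0$. Call $(x,r)$ admissible if $x\in U$, $r>0$ and $M\cap D(x,r)\subset U$. The following assertions are equivalent:*

(a) *$\rho_p\ge c$ on $U$;*

(b) *$\rho_\ell\ge c$ on $U$;*

(c) *for every admissible $(x,r)$ and all $y_1,\dots,y_p\in F(x)$, there is $z\in M\cap D(x,r)$ with $y_i-cre\in F(z)+K$ for all $i$;*

(d) *for every admissible $(x,r)$, there is $z\in M\cap D(x,r)$ with $F(x)-cre\subset F(z)+K$.*

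*In particular, $\inf_U\rho_\ell=\inf_U\rho_p$.*

*Proof* (a)⇒(d). By (2.3) and Proposition 3.3, every finite family of functions $\psi_y$ descends at rate $c$ on $U$. Let $(x,r)$ be admissible. Since $\psi_y(x)\le0$ for $y\in F(x)$, Lemma 2.6 (i) shows that the compact sets
$$C_y=\{z\in M\cap D(x,r)\mid\psi_y(z)\le-cr\},\qquad y\in F(x),$$
have the finite intersection property. Any common point satisfies (d).

(d)⇒(b). For $x\in U$ and small $r$, the point $z$ in (d) differs from $x$ by Lemma 2.3. It also satisfies $F(x)-c\|z-x\|e\subset E(z)$.

(c)⇒(a). Given $y_1,\dots,y_p\in F(x)$, apply (c) with small $r$ to the elements $y_i'$ of Lemma 2.3. The resulting $z$ differs from $x$ because $\psi_{y_i'}(x)=0$. Moreover, $\psi_{y_i}(z)\le\psi_{y_i'}(z)\le-c\|z-x\|$.

The implications (b)⇒(a) and (d)⇒(c) are immediate. □

**Remark 3.5** If $M$ and the graph of $E$ are convex, then the sets $C_y$ are convex, and (c)⇒(d) with $p=n+1$ is Helly's theorem. In Theorem 3.4 these sets need not even be connected. Assertion (d) gives $E(x)+D(0,cr/\kappa)\subset E(z)$, a local form of Uderzo's set-covering property [14].

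It is essential that (a) hold throughout an open set. At a single point, no fixed number of elements is enough.

**Example 3.6** Let $M=X=\mathbb R^2$, and let $u_1,\dots,u_N$, $N\ge4$, be equally spaced unit vectors. Consider $F_g$ for bounded Lipschitz functions given near $0$ by
$$g_i(x)=\langle u_i,x\rangle-\|x\|\cos\frac{3\pi}{2N}.$$
For each small $x\ne0$, some $g_i(x)$ is positive. In the direction $u_j$, all the $g_i$ with $i\ne j$ decrease linearly. Hence $\rho_\ell(0)=0<\rho_{N-1}(0)$.

## 4 Consequences for $\ell$-minimality

The first consequence is an incompatibility principle in the spirit of [5, Proposition 2.9]. It assumes minimality for $F$ itself, rather than for a scalarization.

**Corollary 4.1** *Assume* (H1) *or* (H2)*, and let $\bar x$ be a local $\ell$-minimum or a local $\ell$-weak minimum for $F$ on $M$. Then $\inf_U\rho_p=0$ for every neighborhood $U$ of $\bar x$ in $M$. If $M=X$, there are no $c,\delta>0$ such that*
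$$E^p(x)+D(0,cr)\subset E^p(D(x,r)),\qquad\forall x\in B(\bar x,\delta),\ \forall r\in(0,\delta).$$

*Proof* By (2.2), $\rho_\ell(\bar x)=0$, so Theorem 3.4 gives the first assertion. The displayed inclusion would give (c) on $B(\bar x,\delta)$ with the constant $c/\|e\|$, contradicting the first assertion. □

If $(x,\mathbf y)$ is a local weak vector minimum for $F^p$, then $x$ is a local $\ell$-weak minimum for $F$. This is immediate from the definitions (compare [6, Proposition 3.2]). The next result goes in the opposite direction.

**Theorem 4.2** *Assume* (H1)*, and let $\bar x$ be a strict local $\ell$-minimum for $F$ on $M$. Then there are local weak vector minima $(x,\mathbf y)$ for $F^p$ on $M$ with $x$ arbitrarily close to $\bar x$.*

*Proof* Let $D=D(\bar x,R)$ with $R$ small. For each $z\in M\cap\operatorname{bd}D$ there is $y\in F(\bar x)$ with $\psi_y(z)>0$. By compactness, there are $y_1,\dots,y_N\in F(\bar x)$ such that
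$$\max_i\psi_{y_i}(z)>0\ge\max_i\psi_{y_i}(\bar x),\qquad\forall z\in M\cap\operatorname{bd}D.$$
Take $x$ and $J$ from Lemma 3.1. For $j\in J$, let $y_j'\in F(x)$ be given by Lemma 2.3. For $z\in M$ near $x$,
$$\max_{j\in J}\psi_{y_j'}(z)\ge\max_{j\in J}\,(\psi_{y_j}(z)-\psi_{y_j}(x))\ge0.$$
Form $\mathbf y\in F^p(x)$ from the $y_j'$, with repetitions if necessary, and use (2.1). □

## 5 Sharpness of the number of elements

The construction below joins the pieces of a Cantor set by arcs at every scale, as in Whitney's example [15]. Along the arcs all the functions decrease. From the points of the Cantor set, all but any one of them can be decreased.

**Theorem 5.1** *Let $p\ge1$ and $\alpha\in(0,1]$. Suppose that $p\le n$, or that $n\ge3$ and $\alpha p<n$. Take $M=\mathbb R^n$, $Y=\mathbb R^2$ and $K=\mathbb R^2_+$. Then there is an $\alpha$-Hölder map $F$, with $p+1$ points in each value, that has a global $\ell$-minimum $\bar x$ and satisfies $\inf_U\rho_p>0$ for some neighborhood $U$ of $\bar x$.*

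*Proof* Put $N=p+1$. By Example 2.7, it is enough to find bounded $\alpha$-Hölder functions $g_1,\dots,g_N$ whose sum has a minimizer, near which any $p$ of them descend at a fixed positive rate.

If $p\le n$, take $g_i(x)=\max\{-1,\min\{1,x_i\}\}$ for $i\le p$, and $g_N=-\sum_{i\le p}g_i$. The sum vanishes identically, and near $0$ any $p$ of these functions are independent linear forms.

From now on $n\ge3$ and $\alpha p<n<p$, so $\alpha<1$.

*Step 1: contractions of the values.* Set
$$\mu=\frac1{4N},\qquad\beta=2^{1-N}\mu^N,\qquad q=(1+\delta)^{1/N},\qquad\tau=(2\delta)^{1/\alpha},$$
where $\delta\in(0,1/6]$ will be chosen in Step 2. Let $S$ be the set of all vectors
$$m=(\mu q^{k_1},\dots,\mu q^{k_N}),\qquad k_i\in\mathbb Z,\quad\sum_ik_i=0,\quad\max_im_i\le2.$$
Since $\prod_im_i=\mu^N$, we have $\beta\le m_i\le2$. As $m$ is determined by $N-1=p$ of its coordinates, $|S|=O(\delta^{-p})$ as $\delta\downarrow0$.

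For $m\in S$, define
$$h_m(a)=\big(m_i(1+\delta a_i)\big)_{i=1}^N.$$
This map sends $Q=[0,3]^N$ into $[\beta,3]^N$. It multiplies differences in each coordinate by a factor in $[\beta\delta,2\delta]$.

*Step 2: contractions of the domain.* As $\delta\downarrow0$, we have $|S|\tau^n\to0$ because $n/\alpha>p$, and $\tau/\delta\to0$ because $\alpha<1$. Write $D=D(0,1)$. Fix $\delta$ so small that $\tau\le\beta\delta$ and that $\operatorname{int}D$ contains $|S|$ pairwise disjoint closed balls of radius $\tau$. Write these balls as $\phi_m(D)$, $m\in S$, where $\phi_m(x)=b_m+\tau x$.

*Step 3: a graph along which all coordinates decrease.* Choose distinct points $P_0,\dots,P_N\in\operatorname{bd}D$. Let $v_0=(2\mu,\dots,2\mu)$, and let $v_1,\dots,v_N$ be the unit coordinate vectors of $\mathbb R^N$. We call the points $P_j$ and $\phi_m(P_j)$ *ports*, and we set
$$f(P_j)=v_j,\qquad f(\phi_m(P_j))=h_m(v_j),\qquad 0\le j\le N.$$
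Draw the following arrows.

1. One arrow goes from $P_0$ to $\phi_{m^0}(P_0)$, where $m^0=(\mu,\dots,\mu)$.
2. If $m\in S$ has a coordinate $m_k>1$, fix one such $k$. For each $j\ge1$, an arrow goes from $\phi_m(P_j)$ to $P_k$.
3. If $m\in S$ has all coordinates at most $1$, then for each $j\ge1$ an arrow goes from $\phi_m(P_j)$ to $\phi_{m'}(P_0)$. Here $m_j'=q^{N-1}m_j$ and $m_i'=m_i/q$ for $i\ne j$. Note that $m'\in S$.

Every coordinate of $f$ strictly decreases along every arrow. For the first type, $\mu(1+2\mu\delta)<2\mu$. For the second, $h_m(v_j)\ge m>v_k$ coordinatewise. For the third, we have $(1+2\mu\delta)^N<\exp(\delta/2)\le1+\delta$, so $1+2\mu\delta<q$. Therefore, coordinatewise,
$$h_{m'}(v_0)<qm'=h_m(v_j).$$

The open set $\Omega=\operatorname{int}D\setminus\bigcup_m\phi_m(D)$ is connected, and each port can be reached from it along an open set of directions. We can thus realize the arrows by polygonal arcs lying in $\Omega$ except for their endpoints. Since $n\ge3$, putting the intermediate vertices in general position makes the arcs simple and disjoint except at common endpoints.

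Let $\Gamma$ be the union of these arcs and all the ports. Extend $f$ to a map $\Gamma\to Q$ that is affine in arc length on each arc. There is $c_0>0$ such that every $f_i$ decreases by at least $c_0$ per unit length along every arc.

*Step 4: iteration.* For a finite word $s$ over $S$, of length $|s|\ge0$, let $\phi_s$ and $h_s$ be the corresponding compositions. Put
$$\Sigma=\bigcap_{k\ge1}\bigcup_{|s|=k}\phi_s(D),\qquad W=\Sigma\cup\bigcup_s\phi_s(\Gamma).$$
The set $W$ is compact, and $W\cap\phi_m(D)=\phi_m(W)$. The copies $\phi_s(\Gamma)$ miss $\Sigma$. Two of them meet only if one word extends the other by a single letter, and then only at ports.

Hence the rule $f\circ\phi_s=h_s\circ f$ extends $f$ consistently to all the copies. For $x\in\Sigma$, let $f(x)$ be the common point of the nested boxes $h_s(Q)$ with $x\in\phi_s(D)$. The rule then holds on all of $W$.

*Step 5: $f$ is $\alpha$-Hölder on $W$.* Consider first $u,u'\in W$ that do not belong to a common $\phi_m(W)$. On the finite polygonal graph $\Gamma\cup\bigcup_m\phi_m(\Gamma)$, the map $f$ is continuous and piecewise affine, hence Lipschitz. If one of the two points, say $u$, is outside this graph, then it lies in some ball $\phi_m\phi_{m'}(D)$, while $u'\notin\phi_m(D)$. In that case $\|u-u'\|$ is bounded below by a positive constant. So there is $C$ such that
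$$\|f(u)-f(u')\|_\infty\le C\|u-u'\|^\alpha$$
for all such pairs.

For arbitrary $x\ne x'$ in $W$, take the longest word $s$ with $x=\phi_s(u)$ and $x'=\phi_s(u')$ for some $u,u'\in W$. Since $2\delta=\tau^\alpha$,
$$\|f(x)-f(x')\|_\infty\le\tau^{\alpha|s|}C\|u-u'\|^\alpha=C\|x-x'\|^\alpha.$$

*Step 6: descent within $W$.* Since $\beta\delta\ge\tau$, every $f_i$ decreases by at least $c_0$ per unit length along the arcs of every copy $\phi_s(\Gamma)$. An arc starts at each point $\phi_s(P_0)$, and at each point $\phi_s(P_j)$ with $j\ge1$ and $|s|\ge1$. Thus the whole family descends at rate $c_0$ at every point of $W\setminus\Sigma$ other than $P_1,\dots,P_N$.

Now let $x\in\Sigma$ and $1\le j\le N$. For arbitrarily long words $s$ we have $x=\phi_s(u)$ with $u\in\Sigma$, and then $f(u)\in[\beta,3]^N$. The point $z=\phi_s(P_j)$ satisfies $0<\|z-x\|\le2\tau^{|s|}$. For $i\ne j$ we have $f_i(P_j)=0$, so
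$$f_i(x)-f_i(z)\ge(\beta\delta)^{|s|}\beta\ge\frac\beta2\|z-x\|.$$
Hence any $p$ of the functions descend at rate $\beta/2$ at $x$.

Let $\bar x$ minimize $\sum_if_i$ on $W$. This sum equals $1/2$ at $P_0$ and $1$ at $P_1,\dots,P_N$. Therefore $\bar x\notin\{P_1,\dots,P_N\}$.

*Step 7: extension to $\mathbb R^n$.* Let $d$ be the distance to $W$. Whitney's extension theorem [13, Chapter VI, §2.2] gives an $\alpha$-Hölder extension $\tilde f:\mathbb R^n\to\operatorname{conv}f(W)$ that is smooth outside $W$ and satisfies $\|\nabla\tilde f_i\|\le C_1d^{\alpha-1}$ there. Define
$$g_i=\tilde f_i+\frac{C_1+1}{\alpha}\min\{d,1\}^\alpha.$$
These functions are bounded and $\alpha$-Hölder, they agree with $f_i$ on $W$, and $\bar x$ minimizes their sum on $\mathbb R^n$.

If $0<d(x)<1$, the derivative of each $g_i$ at $x$ in the unit direction of a nearest point of $W$ is at most $-d(x)^{\alpha-1}\le-1$. Together with Step 6, this shows that any $p$ of the $g_i$ descend at rate $\min\{c_0,\beta/2,1\}$ on the open set
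$$U=\{d<1\}\setminus\{P_1,\dots,P_N\},$$
which contains $\bar x$. □

**Remark 5.2** Add $c'\min\{\|\cdot-\bar x\|,1\}$ to all the $g_i$, with $c'>0$ small. Then $\bar x$ becomes a strict $\ell$-minimum, while $\rho_p$ stays positive near $\bar x$. So the conclusion of Theorem 4.2 also fails in the range of Theorem 5.1.

## 6 A limiting subdifferential for set-valued maps

Let $\mathcal F$ be the class of locally Lipschitz maps $X\rightrightarrows Y$ with nonempty compact values. In this section the rates of descent are computed with $M=X$.

For real functions, $\widehat\partial$ and $\partial$ denote the Fréchet and limiting subdifferentials, and $\mathcal N$ denotes the limiting normal cone. We use the following facts about locally Lipschitz functions in finite dimensions [11, 8.15, 10.9, 10.11, 10.49]:

- $0\in\partial f(x)+\mathcal N(C,x)$ at a local minimizer $x$ of $f$ on a closed set $C$;
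- $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$;
- every element of $\partial f(\cdot,y)(x)$ is the first component of an element of $\partial f(x,y)$;
- $\partial(\max_if_i)(x)$ is contained in the union of the sets $\partial(\sum_i\lambda_if_i)(x)$, with $\lambda$ in the unit simplex.

**Definition 6.1** For $F\in\mathcal F$, let $\widehat\partial_\ell F(x)$ be the set of all $x^*\in X^*$ such that, for every $\varepsilon>0$,
$$F(x)+\big(x^*(z-x)-\varepsilon\|z-x\|\big)e\not\subset F(z)+K\quad\text{for all }z\ne x\text{ near }x.$$
The *limiting $\ell$-subdifferential* of $F$ at $\bar x$ is
$$\partial_\ell F(\bar x)=\{\lim x_k^*\mid x_k\to\bar x,\ x_k^*\in\widehat\partial_\ell F(x_k)\}.$$

**Remark 6.2** The subdifferential $\widehat\partial F(x)$ of [5] consists of the linear operators $T$ with
$$E(z)\subset E(x)+T(z-x)+o(\|z-x\|)D(0,1).$$
Minimizing $y^*$ over both sides shows that $y^*\circ T\in\widehat\partial_\ell F(x)$ whenever $y^*\in K^+$ and $y^*(e)=1$.

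Such operators need not exist. Take $n=1$ and $F=F_g$, with $g(x)=(x,-x)$ near $0$. The two points of $F(x)$ force $T(1)=e$ and $T(1)=-e$, respectively. So $\widehat\partial F$ and its limiting version in [4] are empty near $0$, although every point near $0$ is a local $\ell$-minimum.

**Proposition 6.3** *Let $F,G\in\mathcal F$ and $\bar x\in X$.*

(i) *The map $\partial_\ell F$ has nonempty values and closed graph, and it is locally bounded. If $Y=\mathbb R$, $K=\mathbb R_+$ and $e=1$, then $\partial_\ell F=\partial(\min F)$.*

(ii) *If $\bar x$ is a local $\ell$-minimum or a local $\ell$-weak minimum for $F$ on a closed set $C$, then $0\in\partial_\ell F(\bar x)+\mathcal N(C,\bar x)$.*

(iii) *$\partial_\ell(F+G)(\bar x)\subset\partial_\ell F(\bar x)+\partial_\ell G(\bar x)$.*

(iv) *$\operatorname{dist}(0,\partial_\ell F(\bar x))=\lim_{r\downarrow0}\inf_{B(\bar x,r)}\rho_\ell$.*

(v) *Consider the assignments $F\mapsto\partial'F$ on $\mathcal F$ such that $\partial'F:X\rightrightarrows X^*$ has closed graph, $0\in\partial'F(x)$ at local $\ell$-minima, and $\partial'(F+\varphi e)\subset\partial'F+\nabla\varphi$ for all $\varphi\in C^1(X)$. Then $\partial_\ell$ is the smallest of them.*

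*Proof* We use a scalarization of the type considered in [2, 9],
$$\Delta_F(x,z)=\sup_{y\in F(x)}\psi_y(z)=\min\{r\mid F(x)+re\subset E(z)\}.$$
It is locally Lipschitz in $z$, uniformly in $x$, and $\Delta_F(x,x)=0$ by Lemma 2.3. By definition, $\widehat\partial_\ell F(x)=\widehat\partial\Delta_F(x,\cdot)(x)$.

Composing inclusions gives $\Delta_F(w,z)-\Delta_F(w,x)\le\Delta_F(x,z)$. Therefore $\widehat\partial\Delta_F(w,\cdot)(x)\subset\widehat\partial_\ell F(x)$ for all $w$ and $x$. Passing to limits, we obtain
$$\partial\Delta_F(w,\cdot)(w)\subset\partial_\ell F(w).\tag{6.1}$$

(i) Nonemptiness follows from (6.1), local boundedness from the Lipschitz property, and closedness from the definition. In the scalar case, $\Delta_F(x,z)=\min F(z)-\min F(x)$.

(ii) By (2.2), $\bar x$ is a local minimizer of $\Delta_F(\bar x,\cdot)$ on $C$. Now use (6.1).

(iii) We have $\Delta_{F+G}(x,\cdot)\le\Delta_F(x,\cdot)+\Delta_G(x,\cdot)$, with equality at $x$. The scalar sum rule and (6.1) give $\widehat\partial_\ell(F+G)(x)\subset\partial_\ell F(x)+\partial_\ell G(x)$. Pass to the limit using (i).

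(iv) If $x^*\in\widehat\partial_\ell F(x)$, then $\rho_\ell(x)\le\|x^*\|$. Conversely, if $\rho_\ell(x)<c$, then $x$ is a local minimizer of $\Delta_F(x,\cdot)+c\|\cdot-x\|$. By (6.1), $\partial_\ell F(x)$ then has an element of norm at most $c$. These two facts and (i) give the equality.

(v) By (i)–(iii), $\partial_\ell$ has the three properties. Let $\partial'$ have them too, and let $x^*\in\widehat\partial_\ell F(x)$. By [11, Proposition 8.5], there is $\varphi\in C^1(X)$ with $\varphi(x)=0$, $\nabla\varphi(x)=x^*$ and $\varphi(z)<\Delta_F(x,z)$ for $z\neq x$ near $x$. Then $x$ is a strict local $\ell$-minimum for $F-\varphi e$, so $x^*\in\partial'F(x)$. Closedness of the graph gives $\partial_\ell F\subset\partial'F$. □

For finite dimensional $Y$ and $\mathbf y\in F^p(x)$, define
$$\partial F^p(x,\mathbf y)=\big\{x^*\ \big|\ \exists\,\mathbf y^*\in(K^+)^p:\ \mathbf y^*(\mathbf e)=1,\ (x^*,-\mathbf y^*)\in\mathcal N(\operatorname{Gr}E^p,(x,\mathbf y))\big\}.$$
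This is the subdifferential of [1], with the normalization $\|\mathbf y^*\|=1$ replaced by $\mathbf y^*(\mathbf e)=1$. The next theorem identifies the subdifferentials of the two approaches.

**Theorem 6.4** *Let $Y$ be finite dimensional and $F\in\mathcal F$. Then, for every $\bar x\in\mathbb R^n$,*
$$\partial_\ell F(\bar x)=\bigcup_{\mathbf y\in F(\bar x)^{n+1}}\partial F^{n+1}(\bar x,\mathbf y).$$

*Proof* Put $p=n+1$. Let $(x^*,-\mathbf y^*)$ be a Fréchet normal to $\operatorname{Gr}E^p$ at $(x,\mathbf y)$, with $\mathbf y^*(\mathbf e)=1$. Fix $\varepsilon>0$, and suppose that $F(x)+re\subset E(z)$ with $r=x^*(z-x)-\varepsilon\|z-x\|$. Then $(z,\mathbf y+r\mathbf e)\in\operatorname{Gr}E^p$. The displacement $(z-x,r\mathbf e)$ has norm $O(\|z-x\|)$, and the normal takes the value $\varepsilon\|z-x\|$ on it. This is impossible for $z\ne x$ close to $x$. Hence $x^*\in\widehat\partial_\ell F(x)$. Normalizing and passing to limits proves the inclusion "$\supset$".

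For the other inclusion, consider the locally Lipschitz function
$$\Psi(z,\mathbf v)=\max_i\psi_{v_i}(z).$$
It satisfies $\operatorname{Gr}E^p=\{\Psi\le0\}$ and $\Psi(z,\mathbf v+t\mathbf e)=\Psi(z,\mathbf v)-t$, and it is nonincreasing along $K^p$. So every Fréchet subgradient $(\xi,-\mathbf y^*)$ of $\Psi$ at $(z,\mathbf v)$ has $\mathbf y^*\in(K^+)^p$ and $\mathbf y^*(\mathbf e)=1$. It is also a Fréchet subgradient at $(z,\mathbf v+\Psi(z,\mathbf v)\mathbf e)$, where $\Psi$ vanishes, and hence a Fréchet normal to $\operatorname{Gr}E^p$ at that point. Passing to limits and using the rule for partial subdifferentials, we get
$$\partial\Psi(\cdot,\mathbf y)(w)\subset\partial F^p(w,\mathbf y)\quad\text{if }\mathbf y\in F^p(w)\text{ and }\Psi(w,\mathbf y)=0.\tag{6.2}$$

Now let $x^*\in\widehat\partial_\ell F(x)$ and $\varepsilon>0$, and put $\theta(z)=\varepsilon\|z-x\|-x^*(z-x)$. Then $x$ is a strict local $\ell$-minimum for $F+\theta e$. By Theorem 4.2, there are $w\in B(x,\varepsilon)$ and $\mathbf y\in F^p(w)$ such that $(w,\mathbf y+\theta(w)\mathbf e)$ is a local weak vector minimum for $(F+\theta e)^p$. By (2.1), this means that
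$$\Psi(z,\mathbf y)+\theta(z)\ge\theta(w)\quad\text{for all }z\text{ near }w.$$
Since $\Psi(w,\mathbf y)\le0$, it follows that $\Psi(w,\mathbf y)=0$ and that $w$ is a local minimizer of $\Psi(\cdot,\mathbf y)+\theta$. The sum rule and (6.2) give $\xi\in\partial F^p(w,\mathbf y)$ with $\|\xi-x^*\|\le\varepsilon$.

Finally, apply this along the sequences defining an element of $\partial_\ell F(\bar x)$, with $\varepsilon_k\downarrow0$. The points $\mathbf y_k\in F^p(w_k)$ have a subsequence converging to a point of $F^p(\bar x)$. The multipliers are bounded, because $\|y^*\|\le\kappa y^*(e)$ on $K^+$. The closedness of the graph of the limiting normal cone completes the proof. □

In particular, the Fermat rule of Proposition 6.3 (ii) can be written with a single limiting normal to the graph of $E^{n+1}$, without convexification. In the unconstrained case the rule is exact in the following sense. By Proposition 6.3 (iv), $0\notin\partial_\ell F(\bar x)$ if and only if assertion (d) of Theorem 3.4 holds near $\bar x$ for some $c>0$.

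The same argument gives a Carathéodory theorem for the limiting subdifferential of a weighted sum.

**Corollary 6.5** *Let $f_1,\dots,f_N$ be locally Lipschitz on $\mathbb R^n$. If $x^*\in\partial(\sum_i\lambda_if_i)(\bar x)$ for some $\lambda$ in the unit simplex, then this also holds for some $\lambda$ in the unit simplex with at most $n+1$ nonzero entries.*

*Proof* First let $x^*\in\widehat\partial(\sum_i\lambda_if_i)(x)$, and define $\theta$ as above. Then $\max_i(f_i-f_i(x)+\theta)>0$ on a punctured neighborhood of $x$. Lemma 3.1 gives $w\in B(x,\varepsilon)$ and $J$ with $|J|\le n+1$ such that $w$ locally minimizes $\max_{j\in J}(f_j-f_j(w))+\theta$. Hence $x^*$ is within $\varepsilon$ of $\partial(\sum_i\nu_if_i)(w)$ for some $\nu$ in the simplex supported on $J$.

By the sum rule, the map $(\nu,w)\mapsto\partial(\sum_i\nu_if_i)(w)$ has closed graph. Passing to limits gives the assertion. □

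## 7 Concluding remarks

For locally Lipschitz problems in $n$ variables, the set approach for $F$ and the vector approach for $F^{n+1}$ have the same rate of descent on every open set. If the values are compact and the image space is finite dimensional, they also have the same limiting subgradients. This provides, for that class of maps, a subdifferential of the kind sought in [5, Remark 5.3], and it allows the existing coderivative calculus to be used to compute it.

The results are local, and they use both the finite dimension of the domain and the solidity of the cone. One case of the classification remains undecided: whether $p$ elements suffice at the critical exponent $\alpha=n/p$ when $p>n\ge3$.

## References

1. Bao, T.Q., Mordukhovich, B.S.: Relative Pareto minimizers for multiobjective problems: existence and optimality conditions. Math. Program. **122**, 301–347 (2010)
2. Bouza, G., Quintana, E., Tammer, C., Tuan, V.A.: The Fermat rule for set optimization problems with Lipschitzian set-valued mappings. arXiv:2107.12084
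3. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Curves of descent. SIAM J. Control Optim. **53**, 114–138 (2015)
4. Durea, M., Florea, E.-A.: Subdifferential calculus and ideal solutions for set optimization problems. arXiv:2311.15644
5. Durea, M., Strugariu, R.: Directional derivatives and subdifferentials for set-valued maps applied to set optimization. J. Global Optim. **85**, 687–707 (2023)
6. Eichfelder, G., Quintana, E., Rocktäschel, S.: A vectorization scheme for nonconvex set optimization problems. SIAM J. Optim. **32**, 1184–1209 (2022); arXiv:2107.12274
7. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
8. Ha, T.X.D.: A new concept of slope for set-valued maps and applications in set optimization studied with Kuroiwa's set approach. Math. Methods Oper. Res. **91**, 137–158 (2020)
9. Hernández, E., Rodríguez-Marín, L.: Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. **325**, 1–18 (2007)
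10. Mordukhovich, B.S., Nghia, T.T.A.: Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. SIAM J. Optim. **23**, 406–431 (2013)
11. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (2009)
12. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
13. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
14. Uderzo, A.: On a strong covering property of multivalued mappings. arXiv:1512.03634
15. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. **1**, 514–517 (1935)
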